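# A pseudoflow algorithm without arc variables, and strongly polynomial minimum cost flow in $O(n)$ words

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudoflow algorithm, as presented by Hochbaum and Orlin, moves between bases $(T,L,U,R)$ of a network with $n$ nodes and $m$ arcs. The forest $T$ and its roots $R$ occupy $O(n)$ words, but the sets $L$ and $U$ of empty and saturated arcs need an entry for every arc. We ask whether $L$ and $U$ have to be stored, and give a variant in which they are determined by the node labels and current-arc pointers. Its output does not depend on the order in which roots are selected.

Suppose the network has finite capacities and is given by read-only sorted incidence lists. Our main result is that the minimum cost flow problem with real data can then be solved in strongly polynomial time with $O(n)$ words of working memory. The time is $O(nm^2\log^2 n)$ deterministically, or $O(n^2m\log^3 n)$ in expectation. With a larger strongly polynomial running time, $O(n\log n)$ bits and a constant number of registers for real numbers suffice. In the same model, a maximum flow takes $O(nm\log n)$ time and $O(n)$ words.

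**Keywords:** Minimum cost flow, maximum preflow, pseudoflow algorithm, working memory, rotor-router.

## 1 Introduction

In the *minimum cost flow* problem, given supplies must be routed to given demands through a capacitated network at least total cost. In the *maximum preflow* problem, as much of the supply as possible must be routed to a sink, and the rest may remain at any node. A solution to either problem has one value per arc. When the arcs are generated on demand, or held in read-only storage, these values can take far more memory than everything else an algorithm keeps.

Tardos [20] gave the first strongly polynomial algorithm for minimum cost flow. Goldberg and Tarjan [12] obtained the bound $O(nm\log(n^2/m)\log(nC))$ for integer costs of magnitude at most $C$, together with a strongly polynomial version. Orlin's algorithm [16] runs in $O(m\log n\,(m+n\log n))$ time. Maximum flows can be found in $O(nm)$ time [17], and both problems can be solved in almost linear time for polynomially bounded integer data [8]. All of these algorithms maintain data for individual arcs.

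Smaller memory bounds have come from interior point methods. Liu et al. [15] find a maximum weight bipartite matching, for polynomially bounded integer weights, in $\tilde O(n)$ space. Van den Brand, Song and Weng [6] compute a minimum cost flow to additive error $\epsilon$ in $\tilde O(n^{1.5}\log(W/\epsilon))$ space, for integer data bounded by $W$. This is the smallest published bound that we know for the capacitated problem. Both algorithms are randomized, and neither is strongly polynomial. They are designed to make few sequential passes over the input, whereas we allow random access.

Hochbaum and Orlin [14] describe Hochbaum's pseudoflow algorithm [13] as a sequence of basic preflows. In a basis $(T,L,U,R)$, only the arcs of the forest $T$ can lie strictly between their bounds. Thus the only part of the basis that does not fit into $O(n)$ words is the division of the other arcs into the empty ones, $L$, and the saturated ones, $U$. We ask whether this division has to be stored.

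It does not. Hochbaum and Orlin point out that their algorithm, unlike preflow-push [11], sends flow between nodes of equal label, and they conjecture that this freedom saves time. We extend the freedom and use it to save memory. In our variant even a merger arc may be level, or may rise by one label. This lets us make the status of an arc depend only on how often each endpoint has scanned it.

For read-only sorted incidence lists and finite capacities, we obtain the following bounds. All but the second are deterministic.

| Problem | Time | Working memory |
|---|---|---|
| Minimum cost flow, real data | $O(nm^2\log^2 n)$ | $O(n)$ words |
| Minimum cost flow, real data | $O(n^2m\log^3 n)$ expected | $O(n)$ words |
| Minimum cost flow, real data | strongly polynomial | $O(n\log n)$ bits and $O(1)$ numbers |
| Convex costs with integer slopes in $[-C,C]$, given the oracle of Section 4 | $O(nm\log n\log(nC))$ | $O(n)$ words |
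| Maximum preflow, maximum flow, minimum cut | $O(nm\log n)$ | $O(n)$ words |

We do not improve any running time. On dense networks, however, the second line is within a factor $O(\log^2 n)$ of Orlin's bound while its memory is the square root of the input size. For integer data bounded by $W$, the third line uses $O(n\log n+\log W)$ bits, so the precision enters only additively. We know of no earlier strongly polynomial algorithm for capacitated minimum cost flow whose memory is linear, or nearly linear, in $n$.

Several ingredients are borrowed. Labels and current arcs come from [11]. Cyclically moving pointers are the mechanism of rotor-router walks [18], and Theorem 3.3 is a continuous form of the least action principle for such systems [5]. Dean and Munshi [10] push along paths and cycles of list pointers, using dynamic trees, to find stable allocations. Lemma 4.1 adapts the label bound of [12], and cost scaling for convex costs appears in [1]. Discarding arcs by proximity is the idea of Tardos [20].

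Section 2 fixes the model. Section 3 presents the algorithm and applies it to maximum preflows. Section 4 combines it with cost scaling, and Section 5 makes the result strongly polynomial. Section 6 removes almost all stored numbers.

## 2 Definitions and preliminaries

Let $G=(V,A)$ be a connected directed graph without loops, with $n\ge2$ nodes and $m=O(n^2)$ arcs. Each arc $a$ has a finite capacity $u_a>0$, and each node $i$ has a supply $b(i)$. For a vector $x$ with $0\le x\le u$, the *excess* $e(i)$ is $b(i)$ plus the flow entering $i$ minus the flow leaving $i$. Sending flow along $a$ from its head to its tail means decreasing $x_a$.

In the maximum preflow problem there is a sink $t$ with $b(t)=0$, all supplies are nonnegative, and we maximize $e(t)$ subject to $e(i)\ge0$ for $i\ne t$. In the minimum cost flow problem the supplies sum to zero, and $x$ is *feasible* if all excesses are zero. We then minimize $\sum_a c_ax_a$ over the feasible flows. We use flow decomposition and the standard optimality conditions as given in [2].

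The input is read-only. The arcs are numbered, and each node has an array, called its *list*, of all its entering and leaving arcs in increasing order of number. A *word* holds an $O(\log n)$-bit integer or one real number. Arithmetic and comparisons take unit time. No information is packed into long numbers: on integer data bounded by $W$, every number we use has $O(\log(nW))$ bits.

An algorithm with $O(n)$ words of memory returns $O(n)$ words from which any $x_a$ can be computed in constant time. One scan of the arcs then writes the entire flow to a write-only output.

We use the dynamic trees of Sleator and Tarjan [19]. They store a rooted forest, with a number at each nonroot, in $O(n)$ words. Each of the following takes $O(\log n)$ amortized time: linking, cutting, finding a root, reading a number, adding a constant along the path from a node to its root, and finding the minimum on that path that is closest to the root.

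## 3 The rotor pseudoflow algorithm

### 3.1 Bases described by pointers

The algorithm takes a *height* $h$ with $1\le h=O(n)$. It also takes, for each arc $a$, a nondecreasing function $\varphi_a:\mathbb Z\to[0,u_a]$ called its *schedule*. Schedules are not stored. They are evaluated in constant time from the input and $O(n)$ words. The simplest example is

$$\varphi_a(k)=0\ \text{ for }k\le0,\qquad \varphi_a(k)=u_a\ \text{ for }k\ge1. \tag{1}$$

Each node $i$ has a label $d(i)$ and a pointer $\mathrm{cur}(i)$ to an arc of its list. Initially $d(i)=0$ and the pointer is at the first arc. The operation Advance$(i)$ moves the pointer to the next arc. From the last arc it returns to the first and increases $d(i)$ by one. The number of times the pointer of $i$ has passed an incident arc $a$ is therefore

$$k_i(a)=\begin{cases}d(i)+1&\text{if $a$ has a smaller number than }\mathrm{cur}(i),\\ d(i)&\text{otherwise.}\end{cases}$$

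For $a=(i,j)$, put $\Delta(a)=k_i(a)-k_j(a)$, and call $\varphi_a(\Delta(a))$ the *rest value* of $a$. Under schedule (1), an arc at rest is saturated if its tail has passed it more often than its head, and is empty otherwise. This rule replaces $L$ and $U$.

Let $a=\mathrm{cur}(i)$ and $\Delta=\Delta(a)$. The *step* of $i$ is

$$\sigma(i)=\begin{cases}\varphi_a(\Delta+1)-\varphi_a(\Delta)&\text{if $i$ is the tail of $a$,}\\ \varphi_a(\Delta)-\varphi_a(\Delta-1)&\text{if $i$ is the head of $a$.}\end{cases}$$

Advance$(i)$ changes the rest value of $a$ by sending $\sigma(i)\ge0$ units away from $i$. It changes no other rest value.

Each node is a *root* or a *nonroot*. For a nonroot $i$, the arc $\mathrm{cur}(i)$ is its *tree arc*, and the other end of that arc is its *parent*. A nonroot also has a *room* $\rho(i)$, which is the part of its step that remains to be sent. These data define a vector $x$:

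* An arc that is not a tree arc carries its rest value.
* The tree arc of $i$ carries its rest value, modified by sending $\sigma(i)-\rho(i)$ units from $i$ to its parent.

The state is *proper* if the parent relation has no cycle and every nonroot satisfies

$$0<\rho(i)<\sigma(i),\qquad e(i)=0,\qquad d(i)<h.$$

If each schedule takes only the values $0$ and $u_a$, a proper state is a basic solution as in [14]: arcs outside a forest are at their bounds, and only roots have nonzero excess.

The labels do not have to be kept valid by the algorithm, because their validity follows from the representation.

**Lemma 3.1** *In a proper state, every arc $a=(i,j)$ satisfies*

$$\varphi_a\big(d(i)-d(j)-1\big)\le x_a\le\varphi_a\big(d(i)-d(j)+1\big).$$

**Proof:** Let $D=d(i)-d(j)$ and $\Delta=\Delta(a)$. If $a$ is not a tree arc, then $x_a=\varphi_a(\Delta)$ and $|\Delta-D|\le1$. If $a$ is the tree arc of $i$, then $k_i(a)=d(i)$. Hence $\Delta\in\{D-1,D\}$, and $x_a$ lies between $\varphi_a(\Delta)$ and $\varphi_a(\Delta+1)$. If $a$ is the tree arc of $j$, then $\Delta\in\{D,D+1\}$, and $x_a$ lies between $\varphi_a(\Delta-1)$ and $\varphi_a(\Delta)$. ■

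### 3.2 The algorithm

A root $r$ is *active* if $e(r)>0$, $d(r)<h$, and $r$ is not the sink (when there is one). Let $P(i)$ be the set of nonroots on the path from $i$ to $\mathrm{root}(i)$. The operation Split$(i)$ makes the nonroot $i$ a root and then calls Advance$(i)$.

```
procedure PushPath(r)
begin
  while (e(r) > 0 and r is not a root) do
    w := root(r);  P := P(r);
    δ := min{ e(r), min{ρ(i) : i ∈ P} };
    subtract δ from e(r) and from the rooms in P;  add δ to e(w);
    Split(i) for each i ∈ P with ρ(i) = 0;
  end while
end

Algorithm Rotor(φ, h)
begin
  initialize the labels and pointers, and make every node a root;
  compute the excesses of x_a = φ_a(0) by one scan of the arcs;
  while (there is an active root) do
    select any active root r;
    let a := cur(r), and let j be the other end of a;
    if (a is the tree arc of j) then                      {invert}
      ρ(r) := σ(j) − ρ(j);  Split(j);
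    else
      ρ(r) := σ(r);
      if (ρ(r) > 0 and root(j) = r) then                  {rotate}
        P := P(j);  δ := min{ ρ(r), min{ρ(i) : i ∈ P} };
        subtract δ from ρ(r) and from the rooms in P;
        Split(i) for each i ∈ P with ρ(i) = 0;
      end if
    end if
    if (ρ(r) = 0) then Advance(r);
    else make r a child of j;  PushPath(r);               {merge}
    end if
  end while
end
```

Inverting, merging and splitting have counterparts in [14]. Rotation does not. It sends flow around a cycle and moves no excess, but it is needed because a pointer may pass an arc only after its whole step has been sent.

### 3.3 Correctness and complexity

**Theorem 3.1** *Rotor$(\varphi,h)$ runs in $O(mh\log n)$ time with $O(n)$ words, and its state is proper between iterations. At termination:*

*(i) every node of positive excess, other than the sink, has label $h$;*

*(ii) the sink and every node of negative excess have label $0$;*

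*(iii) every node whose initial excess was nonnegative has nonnegative excess.*

**Proof:** The initial state is proper. We check that an iteration preserves this and records the excesses correctly.

Subtracting $\delta$ from a room sends $\delta$ units along the corresponding arc. A pass of PushPath therefore moves $\delta$ units of excess from $r$ to $w$, and a rotation changes no excess. When a room reaches zero, the whole step has been sent. Advancing the pointer then makes the rest value equal to the actual flow.

In an inversion, write $s=\sigma(j)$ and $\rho=\rho(j)$ for the old values. Split$(j)$ shifts the rest value of $a$ by $s$ units toward $r$. Afterwards $\sigma(r)=s$, since advancing $r$ would restore $\Delta(a)$. The old flow equals the new rest value modified by sending $\rho$ units from $r$ to $j$. The assignment $\rho(r)=s-\rho$ represents exactly this flow, and $0<\rho(r)<s$.

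The step of a nonroot could change only if its parent advanced past their common arc. The parent would then have that arc as its current arc, so it would be a root, as there is no cycle of parents. When such a root is selected, the algorithm inverts instead of advancing it. Thus steps do not change while a node remains a nonroot.

A merge creates no cycle. After an inversion, $j$ is a root. After a rotation that leaves $\rho(r)>0$, some node of $P(j)$ has been split, so $j$ has left the branch of $r$. In the remaining case $j$ was in another branch from the start.

The first pass of PushPath sends a positive amount. So if $r$ is still a nonroot at the end, then $0<\rho(r)<\sigma(r)$ and $e(r)=0$. Excess is added only to roots. A node becomes a nonroot only when active, and keeps its label until it is split. Hence the state is proper again, and no label exceeds $h$.

There are at most $2mh$ advances. Each split includes an advance, and the number of merges is at most $n$ plus the number of splits. Every iteration contains an advance or a merge. Every pass of PushPath contains a split or is the last pass of its call. The algorithm therefore performs $O(mh)$ dynamic tree operations. The trees, the node data and a list of active roots take $O(n)$ words. At the end we copy the rooms into an array, so that each $x_a$ is available in constant time.

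Statement (i) is the stopping condition. Only the selected node loses excess, and never more than it has, which gives (iii). A pointer moves only at a node that has been selected at some time. Such a node is not the sink and never again has negative excess, which gives (ii). ■

### 3.4 Maximum preflows and feasibility

**Theorem 3.2** *The following can be done deterministically in $O(nm\log n)$ time with $O(n)$ words:*

*(a) finding a basic maximum preflow, or a maximum $s$-$t$ flow and a minimum $s$-$t$ cut;*

*(b) finding a feasible flow with $l\le x\le l'$, or deciding that none exists, when the supplies sum to zero and the bounds $0\le l_a\le l'_a\le u_a$ can be evaluated in constant time.*

**Proof:** For (a), set $l=0$ and $l'=u$. In both cases run Rotor with $h=n$, and with $\varphi_a(k)=l_a$ for $k\le0$ and $\varphi_a(k)=l'_a$ for $k\ge1$. If no node other than the sink ends with positive excess, then all supply has reached the sink in (a), and $x$ is feasible in (b).

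Otherwise some node has label $n$. Some node has label $0$, namely the sink in (a) and a node of negative excess in (b). Hence some value $g\in\{1,\dots,n-1\}$ is not a label. Let $S=\{i:d(i)>g\}$. By Lemma 3.1, all arcs leaving $S$ are at their upper bounds, and all arcs entering $S$ are at their lower bounds.

In (b), the set $S$ has positive total excess although its net outflow is as large as possible. So no feasible flow exists.

In (a), $x$ is a preflow by Theorem 3.1(iii), and all nodes outside $S\cup\{t\}$ have zero excess. Thus $e(t)$ equals the supply outside $S$ plus the capacity of the arcs leaving $S$. No preflow can exceed this value.

For the $s$-$t$ problem we use the two runs described in [14]. First let $s$ be the only node with supply, and give it more than the capacity of its leaving arcs. Then $s\in S$, the set $S$ defines a minimum cut, and $v=e(t)$ is the maximum flow value. A second run with $b(s)=v$ delivers all supply to $t$, and so returns a maximum flow. ■

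### 3.5 Independence of the selection rule

**Theorem 3.3** *For fixed lists, supplies, schedules and height, all executions of Rotor end with the same labels, pointers and flow.*

**Proof:** Define the *position* $p_i$ as the number of advances of $i$, plus $1-\rho(i)/\sigma(i)$ if $i$ is a nonroot. It lies in $[0,H_i]$, where $H_i=h\deg(i)$.

Every vector $p$ in this box defines a flow. Assign the consecutive unit intervals of $[0,H_i]$ cyclically to the arcs in the list of $i$. Let $\kappa_i(a)$ be the length of the part of $[0,p_i]$ assigned to $a$. Interpolate the schedules linearly, and put $x_a=\varphi_a(\kappa_i(a)-\kappa_j(a))$ for $a=(i,j)$. This agrees with Section 3.1. The resulting excess $e_p(i)$ is nondecreasing in $p_j$ for every $j\ne i$.

Call $q$ *stable* if every node $i$ other than the sink has $e_q(i)\le0$ or $q_i=H_i$. Every final position is stable. It therefore suffices to show that $p\le q$ throughout any execution, for every stable $q$.

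Each operation can be carried out as a continuous increase of positions. The moving nodes are:

* $r$ alone, in an advance with zero step;
* the nodes of $P(r)$, in a pass of PushPath;
* $r$ followed by the nodes of $P(j)$, in a rotation;
* $r$ and $j$, at equal speeds, in an inversion.

In each case they form a chain starting at $r$. At every instant before the motion ends, $r$ has positive excess and the other moving nodes have zero excess. Every moving node has $p_i<H_i$, and none is the sink. Moreover, increasing only the position of one node of the chain strictly increases the excess of the next.

Suppose $p\le q$ at such an instant. If $p_r=q_r$, then $e_q(r)\ge e_p(r)>0$, contrary to stability. Thus $p_r<q_r$. If $p_i<q_i$ and the next node $i'$ of the chain has $p_{i'}=q_{i'}$, then $e_q(i')>e_p(i')=0$, which is again impossible. So all moving nodes are strictly below $q$, and by continuity the motion cannot leave the region $p\le q$. ■

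## 4 Cost scaling in $O(n)$ words

In this section the cost of arc $a$ may be any convex piecewise linear function $f_a$ on $[0,u_a]$. Let $\psi_a(\lambda)$ be the least minimizer of $f_a(z)-\lambda z$. It is nondecreasing in $\lambda$, and we assume an oracle that returns it in constant time. For a linear cost, $\psi_a(\lambda)$ is $u_a$ if $\lambda>c_a$ and is $0$ otherwise.

Let $a=(i,j)$. If $x_a<u_a$, there is a residual arc $(i,j)$ whose cost $c_x(i,j)$ is the right derivative of $f_a$ at $x_a$. If $x_a>0$, there is a residual arc $(j,i)$ whose cost is minus the left derivative. We say that $x$ is *$\varepsilon$-optimal for* the potentials $\pi$ if every residual arc $(i,j)$ satisfies

$$c_x(i,j)\ge\pi_i-\pi_j-\varepsilon .$$

```
procedure Refine(π, ε)
begin
  run Rotor with no sink, h = 3n, and φ_a(k) = ψ_a(π_i − π_j + εk) for a = (i,j);
  return π′ := π + εd;
end
```

**Lemma 4.1** *If $\varepsilon>0$ and some feasible flow is $2\varepsilon$-optimal for $\pi$, then the vector $x$ computed by Refine$(\pi,\varepsilon)$ is feasible and is $\varepsilon$-optimal for $\pi'$.*

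**Proof:** Lemma 3.1 gives

$$\psi_a(\pi'_i-\pi'_j-\varepsilon)\le x_a\le\psi_a(\pi'_i-\pi'_j+\varepsilon).$$

So the right derivative at $x_a$, if it exists, is at least $\pi'_i-\pi'_j-\varepsilon$. The left derivative, if it exists, is at most $\pi'_i-\pi'_j+\varepsilon$. This is $\varepsilon$-optimality for $\pi'$.

Let $y$ be the flow in the hypothesis, and suppose $x$ is not feasible. Some node $r$ then has positive excess, and $d(r)=3n$. Decomposing $y-x$ gives a simple path from $r$ to a node $w$ of negative excess, whose arcs are residual for $x$ and whose reverse arcs are residual for $y$. By convexity, each arc $(i,j)$ of this path satisfies

$$\pi'_i-\pi'_j-\varepsilon\le c_x(i,j)\le-c_y(j,i)\le\pi_i-\pi_j+2\varepsilon .$$

Thus $d(i)-d(j)\le3$. Since $d(w)=0$, we get $d(r)\le3(n-1)$, a contradiction. ■

The flow $y$ is used only in the proof. Nothing but the potentials has to pass from one call of Refine to the next.

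**Theorem 4.1** *Suppose the costs are convex and piecewise linear with integer slopes in $[-C,C]$, where $C\ge1$, and each $\psi_a$ can be evaluated in constant time. Then a minimum cost flow, if one exists, can be found deterministically in $O(nm\log n\log(nC))$ time with $O(n)$ words.*

**Proof:** Test feasibility by Theorem 3.2(b). Every feasible flow is $C$-optimal for $\pi=0$. Starting from $\varepsilon=C$, repeatedly halve $\varepsilon$ and call Refine, until $\varepsilon<1/n$. By Lemma 4.1 the last flow is feasible, and each of its simple residual cycles has cost greater than $-1$. These costs are integers, so they are nonnegative and the flow is optimal. We keep the potentials that define the last schedule as part of the output. ■

## 5 A strongly polynomial algorithm

We return to linear costs, which may now be arbitrary real numbers. For $a=(i,j)$, write $c^\pi_a=c_a-\pi_i+\pi_j$. A flow is $\varepsilon$-optimal for $\pi$ exactly when

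$$x_a=0\ \text{ if }c^\pi_a>\varepsilon,\qquad x_a=u_a\ \text{ if }c^\pi_a<-\varepsilon. \tag{2}$$

By Theorem 3.2(b) we may assume that the problem is feasible. Let $\varepsilon(\pi)$ be the least $\varepsilon\ge0$ for which some feasible flow satisfies (2).

**Lemma 5.1** *The value $\varepsilon(\pi)$ can be computed in $O(nm\log^2 n)$ time with $O(n)$ words.*

**Proof:** The value is $0$ or one of the numbers $|c^\pi_a|$. Theorem 3.2(b) tests any candidate, so a binary search needs $O(\log n)$ tests and $O(\log n)$ median computations. Break ties by arc number. One scan with a heap of size $n$ finds the $n$ smallest remaining candidates above a given one. Hence a median takes $O(m/n)=O(n)$ scans, or $O(nm\log n)$ time. ■

### 5.1 Making the optimal potentials unique

We use the usual perturbation of the network simplex method [2, 9]. Choose a node $t$. For each $i\ne t$, add an artificial arc $(i,t)$ of capacity $1$ and cost $n(1+\max_a|c_a|)$, and add $\eta$ to $b(i)$. Subtract $(n-1)\eta$ from $b(t)$. Here $\eta>0$ is sufficiently small and is handled symbolically: a flow value $\alpha+\beta\eta$ is stored as a pair and compared lexicographically. The new arcs receive the highest numbers. These changes take $O(n)$ words.

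The perturbed problem is feasible. In a spanning tree solution, the flow on each tree arc has a nonzero coefficient of $\eta$. So there is an optimal flow $x^*$ that lies strictly between its bounds on a spanning tree $T^*$. The optimal potentials $\pi^*$ have zero reduced cost on $T^*$, and are therefore unique up to an additive constant. Write $c^*=c^{\pi^*}$.

It suffices to find $\pi^*$. Setting $\eta=0$ in $x^*$ gives a flow for the original supplies that is $0$-optimal for $\pi^*$, and hence optimal in the extended network. This flow uses no artificial arc, since otherwise its difference from an original feasible flow would contain a negative residual cycle. Theorem 3.2(b), applied to the original network with the bounds (2) for $\pi^*$ and $\varepsilon=0$, therefore returns a minimum cost flow.

From now on all notation refers to the perturbed problem. Define

$$\mathrm{err}(\pi)=\max_i(\pi_i-\pi^*_i)-\min_i(\pi_i-\pi^*_i).$$

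Then $|c^\pi_a-c^*_a|\le\mathrm{err}(\pi)$ for every arc.

**Lemma 5.2** *For all potentials $\pi$, we have $\varepsilon(\pi)\le\mathrm{err}(\pi)\le(n-1)\,\varepsilon(\pi)$.*

**Proof:** The flow $x^*$ is $\mathrm{err}(\pi)$-optimal for $\pi$, which gives the first inequality.

Let $\varepsilon=\varepsilon(\pi)$, and let $x$ be a feasible flow satisfying (2). If the second inequality fails, two consecutive values in the sorted vector $\pi-\pi^*$ differ by more than $\varepsilon$. Let $S$ be the set of nodes above this gap.

An arc $a$ leaving $S$ has $c^\pi_a<c^*_a-\varepsilon$. If $c^*_a\le0$, then $x_a=u_a$. If $c^*_a>0$, then $x^*_a=0$. In both cases $x_a\ge x^*_a$, and the inequality is strict when $a\in T^*$. Symmetrically, an arc entering $S$ has $x_a\le x^*_a$, strictly when $a\in T^*$. Some arc of $T^*$ crosses the cut, so $x$ sends more net flow out of $S$ than $x^*$ does. This is impossible, because both flows are feasible. ■

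### 5.2 The algorithm and its complexity

For a spanning tree $F$, let $\pi^F$ be the potentials with $\pi^F_t=0$ and zero reduced cost on $F$. The algorithm keeps a set $N$ of arcs that are candidates for $T^*$. In each round it tries a spanning tree of $N$, and then refines the potentials until it can exclude that tree and every tree that is no better.

```
Algorithm TreeSearch
begin
  let N be the set of all arcs;
  loop
    choose a spanning tree F of (V, N);
    π := π^F;  ε := ε(π);
    if (ε = 0) then return π;
    repeat ⌈log₂(9n²)⌉ times
      ε := ε/2;  π := Refine(π, ε);
    end repeat
    N := { a : |c^π_a| ≤ 2nε };        {N is represented by π and ε}
  end loop
end
```

**Theorem 5.1** *In the model of Section 2, the minimum cost flow problem with real costs, real supplies and finite real capacities can be solved with $O(n)$ words of working memory*

*(a) deterministically, in $O(nm^2\log^2 n)$ time;*

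*(b) by a randomized algorithm that is always correct, in $O(n^2m\log^3 n)$ expected time.*

*On rational input, all numbers used have polynomial size.*

**Proof:** If TreeSearch returns $\pi$, then $\mathrm{err}(\pi)=0$ by Lemma 5.2, and Section 5.1 gives an optimal flow. To count rounds, define

$$A(\gamma)=\{a:|c^*_a|\le\gamma\},\qquad \omega(F)=\max_{a\in F}|c^*_a| .$$

These depend only on the instance, and not on the choices of the algorithm.

**Claim 5.1** *Suppose a round chooses $F\subseteq N$, does not return, and produces the set $N'$. Then $T^*\subseteq N'\subseteq N$, and every arc $a\in N'$ has $|c^*_a|<\omega(F)$.*

**Proof:** Across each arc of $F$, the vector $\pi^F-\pi^*$ changes by at most $\omega(F)$. Hence

$$0<\varepsilon(\pi^F)\le\mathrm{err}(\pi^F)\le n\,\omega(F).$$

Let $\pi$ and $\varepsilon$ be the values at the end of the round, and put $\gamma=n\varepsilon$. The number of halvings ensures that $\gamma\le\omega(F)/9$. Repeated use of Lemma 4.1 gives $\varepsilon(\pi)\le\varepsilon$, so $\mathrm{err}(\pi)\le\gamma$ by Lemma 5.2. Since $N'=\{a:|c^\pi_a|\le2\gamma\}$, we obtain

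$$T^*\subseteq A(\gamma)\subseteq N'\subseteq A(3\gamma)\subseteq A(\omega(F)/3). \tag{3}$$

It remains to show that $N'\subseteq N$, which is trivial in the first round. In a later round, (3) for the preceding round gives a number $\gamma_0$ with $A(\gamma_0)\subseteq N\subseteq A(3\gamma_0)$. Because $F\subseteq N$, we have $\omega(F)/3\le\gamma_0$. Hence $N'\subseteq A(\gamma_0)\subseteq N$. ■

By the claim, $N$ always contains a spanning tree, and it loses an arc in each round except the last. So there are $O(m)$ rounds, however the trees are chosen. A graph search finds a spanning tree in $O(m)$ time with $O(n)$ words. The rest of a round takes $O(nm\log^2 n)$ time by Lemma 5.1 and Theorem 3.1. This proves (a).

For (b), choose $F$ uniformly among the spanning trees of $N$, and let $\tau(N)$ be their number. By the claim, $\tau(N')$ is at most the number of spanning trees $F'$ of $N$ with $\omega(F')<\omega(F)$. For two independent uniform trees, this inequality holds with probability at most $1/2$. Setting $\tau=0$ after termination, we get

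$$\mathbb E[\tau(N')\mid N]\le\tau(N)/2 .$$

Initially $\tau\le(m+n)^{n-1}$. The probability of more than $k$ rounds is therefore at most $(m+n)^{n-1}2^{-k}$, and the expected number of rounds is $O(n\log n)$.

To sample $F$, run a random walk that picks a uniform arc from the list of its present node. The walk crosses the arc, in either direction, if the arc belongs to $N$, and stays in place otherwise. By the theorem of Aldous [3] and Broder [7], the arcs by which it first enters the nodes other than its starting node form a uniform spanning tree of $N$. This is a walk on a connected graph with loops and total degree $O(m)$, so it visits all nodes in $O(nm)$ expected steps [4]. It needs $O(n)$ words. This proves (b).

Finally, rooms and excesses are bounded integer combinations of supplies and capacities. Both $\pi^F$ and $\varepsilon(\pi^F)$ are signed sums of $O(n)$ costs. After $k$ calls of Refine within a round,

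$$\pi=\pi^F+2^{-k}\varepsilon(\pi^F)\,z, \tag{4}$$

where $z$ is an integer vector with entries between $0$ and $3n2^k=O(n^3)$. So all numbers have polynomial size. ■

## 6 An implementation with $O(n\log n)$ bits

So far we have stored $O(n)$ real numbers. Because the states are basic solutions, almost none of them has to be kept.

**Theorem 6.1** *In the model of Section 2, minimum cost flow with linear costs, maximum preflow and maximum flow can be solved deterministically in strongly polynomial time with $O(n\log n)$ bits and $O(1)$ real numbers of working memory. The flow is written to a write-only output. For integer data of magnitude at most $W$, the memory is $O(n\log n+\log W)$ bits.*

**Proof:** In Rotor, discard the dynamic trees. Store only the labels, the pointers, one bit per node marking the roots, and the excess of the selected node $r$.

To recompute the room of a nonroot $i$, let $Q$ consist of $i$ and its descendants. Membership in $Q$ is tested by following parent pointers. The total excess of $Q$ is $e(r)$ if $r\in Q$, and is zero otherwise. Every arc crossing the boundary of $Q$ carries its rest value, except the tree arc of $i$. One scan of the input therefore determines the flow on that arc, and hence $\rho(i)$. The excess of a root is found by the same scan applied to its whole branch. These computations take polynomial time and $O(1)$ numbers.

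This recomputation is valid between iterations and before each pass of PushPath. At those moments we compute the next value of $\delta$, and mark in $n$ bits the nodes whose rooms will reach zero. We then make the resulting changes to the pointers and the forest, and update $e(r)$. This simulates Rotor with polynomial overhead, and so proves the statement for maximum preflows and maximum flows.

In TreeSearch, represent the potentials in the form (4). The tree $F$, the vector $z$ and the exponent $k$ take $O(n\log n)$ bits, and $\varepsilon(\pi^F)$ is one number. Any single potential is recomputed by summing costs along a path of $F$. This suffices to evaluate schedules and to test membership in $N$. We keep the old representation while a graph search builds the next tree. The medians in Lemma 5.1 are found by counting, for each candidate, the smaller ones. At the end, the arc flows are recomputed and written one at a time. ■

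If an arc's flow must be recoverable without reading the rest of the network, then a description of $o(n\log n)$ bits is impossible, even for unit capacities.

**Proposition 6.1** *Suppose every $n$-node network with unit capacities and supplies in $\{0,1\}$ is assigned a binary string. Suppose also that a fixed decoder, given the string and the endpoints of an arc, returns that arc's value in one maximum preflow. Then some string has $\Omega(n\log n)$ bits.*

**Proof:** Let $k=\lfloor(n-1)/2\rfloor$, and let $\alpha$ be a permutation of $\{1,\dots,k\}$. Take nodes $v_1,\dots,v_k$ with unit supply, nodes $w_1,\dots,w_k$ with arcs to the sink, and the arcs $(v_i,w_{\alpha(j)})$ for $j\le i$. Join any leftover node to the sink. The unique maximum preflow sends the supply of $v_i$ through $w_{\alpha(i)}$.

Let $\alpha$ and $\beta$ first differ at $i$, and let $j=\beta^{-1}(\alpha(i))$, so that $j>i$. The arc $(v_j,w_{\alpha(i)})$ belongs to both networks. It carries $0$ for $\alpha$ and $1$ for $\beta$. Hence the $k!$ networks need distinct strings. ■

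This proposition concerns the form of the output. It is not a lower bound on working memory in general.

## 7 Conclusions

The sets $L$ and $U$ of a pseudoflow basis can be replaced by a comparison of two scan counts, provided that flow may also be pushed on level and slightly rising arcs. With read-only sorted incidence lists, this gives strongly polynomial algorithms for maximum flow and minimum cost flow that use $O(n)$ words of working memory.

Two questions remain open. Rotations prevent us from applying the highest label analysis of [14], so we do not know whether the rotor algorithm can be made to run in $O(nm\log(n^2/m))$ time. We also do not know whether minimum cost flow can be solved in $O(n)$ words within a polylogarithmic factor of Orlin's bound at every density.

## References

[1] R.K. Ahuja, D.S. Hochbaum, and J.B. Orlin, Solving the convex cost integer dual network flow problem, Management Science 49 (2003), 950–964.

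[2] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, Network flows: Theory, algorithms, and applications, Prentice-Hall, 1993.

[3] D.J. Aldous, The random walk construction of uniform spanning trees and uniform labelled trees, SIAM J. Discrete Math. 3 (1990), 450–465.

[4] R. Aleliunas, R.M. Karp, R.J. Lipton, L. Lovász, and C. Rackoff, Random walks, universal traversal sequences, and the complexity of maze problems, Proc. 20th FOCS, 1979, pp. 218–223.

[5] B. Bond and L. Levine, Abelian networks I. Foundations and examples, SIAM J. Discrete Math. 30 (2016), 856–874.

[6] J. van den Brand, Z. Song, and A. Weng, Computing flows in subquadratic space, arXiv:2605.09547, 2026.

[7] A. Broder, Generating random spanning trees, Proc. 30th FOCS, 1989, pp. 442–447.

[8] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, arXiv:2203.00671, 2022.

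[9] W.H. Cunningham, A network simplex method, Math. Programming 11 (1976), 105–116.

[10] B.C. Dean and S. Munshi, Faster algorithms for stable allocation problems, Algorithmica 58 (2010), 59–81.

[11] A.V. Goldberg and R.E. Tarjan, A new approach to the maximum-flow problem, J. ACM 35 (1988), 921–940.

[12] A.V. Goldberg and R.E. Tarjan, Finding minimum-cost circulations by successive approximation, Math. Oper. Res. 15 (1990), 430–466.

[13] D.S. Hochbaum, The pseudoflow algorithm: A new algorithm for the maximum-flow problem, Operations Research 56 (2008), 992–1009.

[14] D.S. Hochbaum and J.B. Orlin, Simplifications and speedups of the pseudoflow algorithm, Networks 61 (2013), 40–57.

[15] S.C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou, Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching, arXiv:2009.06106.

[16] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Operations Research 41 (1993), 338–350.

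[17] J.B. Orlin, Max flows in $O(nm)$ time, or better, Proc. 45th STOC, 2013, pp. 765–774.

[18] V.B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy, Eulerian walkers as a model of self-organized criticality, Phys. Rev. Lett. 77 (1996), 5079–5082.

[19] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983), 362–391.

[20] É. Tardos, A strongly polynomial minimum cost circulation algorithm, Combinatorica 5 (1985), 247–255.
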